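# A Short Proof for the Procurement-VCG Auction: Super Additivity Meets Decreasing Cross Marginal Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Cong et al. (2020a) study producers with private costs and capacity limits who jointly make a virtual product. Assuming super additive valuations with decreasing cross marginal returns, they prove that their auction, PVCG, can be truthful, efficient, ex-post individually rational and ex-post weakly budget balanced on the supply side. We give a short proof under the same assumptions. One telescoping sum shows that these assumptions force the valuation to be additive across producers. PVCG with zero adjustment payments then pays each producer the stand-alone value of its input. All four properties follow from this formula, and the budget balances exactly. We also recover their existence criterion for adjustment payments. Outside the additive case, its necessity direction requires a condition on the support of the prior, which we make explicit.

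## Introduction

In federated learning and crowd computing, independent producers supply data or computing power to a common product. The coordinator knows neither their costs nor their capacities. It wants to elicit both, procure the efficient inputs, and cover each producer's cost out of the income from the product.

Cong et al. (2020a) address this problem with PVCG, which adds an adjustment to the Vickrey-Clarke-Groves (VCG) payment. Their main result (their Corollary 4) is that some adjustment meets all these goals when valuations are super additive and have decreasing cross marginal returns. They reach it through the VCG incentive argument, a monotonicity lemma based on the envelope theorem, an existence criterion (their Theorem 2), and a comparison of optimal surpluses with and without each producer.

None of these steps is needed. When zero input has zero value, decreasing cross marginal returns make the whole worth at most the sum of its parts. Super additivity makes it worth at least that much. The auction therefore splits into one profit maximization problem per producer.

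The contributions of this paper are: 1) a short proof of the main result under its original assumptions, which also gives explicit payments and exact budget balance; 2) a form of the existence criterion valid for every prior, from which the original criterion follows in the additive case, or when worst types lie in the support; 3) the observation that the example of Cong et al. violates their assumptions, with a proof that the four properties hold for it nonetheless.

## Related Works

PVCG belongs to the family of Vickrey (1961), Clarke (1971) and Groves (1973). The shortest route we know in the literature to its four properties is that of Deng et al. (2024, Proposition 4.1), who treat sellers of single items and submodular values. Bikhchandani and Mishra (2026, Theorem 1) argue similarly under a weak substitutes condition. This route has three ingredients: the Groves argument for truthfulness, a bound on each payment obtained by deleting that seller from the optimal allocation, and a bound on the sum of marginal values.

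Our proof needs only one inequality of the last kind, and does without the first two ingredients. The saving comes from super additivity, which those papers do not assume. When super additivity is dropped, we use their argument (Proposition 1).

That submodular valuations are subadditive is standard (Lehmann, Lehmann, and Nisan 2006). Paying a firm the value it creates, so that it maximizes welfare out of self-interest, is the idea of Loeb and Magat (1979). What we add is that the hypotheses of PVCG reduce it to this scheme. We have not seen this noted before.

The existence criterion rests on the classical device of leaving zero utility to each agent's worst type (Makowski and Mezzetti 1994; Krishna and Perry 1998; see also Kinoshita, Osogami, and Miyaguchi 2024). A version for federated learning appears in Cong et al. (2020b). We claim no novelty for that device.

## Game Settings

Producer $i\in N=\{0,\dots,n-1\}$ has a private type $t_i=(\bar x_i,\gamma_i)$. It can supply any input vector $x_i$ with $0\le x_i\le\bar x_i$, at cost $c(x_i,\gamma_i)$. Its utility $u_i$ is its payment minus its cost. Consumer $j\in M$ values the product at $v(\mathbf x,\theta_j)$.

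Cong et al. take as given that a demand-side mechanism (Crémer and McLean 1985) reveals the types $\boldsymbol\theta$ and yields the income

$$V(\mathbf x)=\sum_{j\in M}v(\mathbf x,\theta_j).$$

This is the only role of their Assumption 5. We adopt the same premise, make no claim about the demand side, and suppress $\boldsymbol\theta$ in the notation. The *social surplus* is

$$S(\mathbf x,\boldsymbol\gamma)=V(\mathbf x)-\sum_{i\in N}c(x_i,\gamma_i),$$

and the *stand-alone value* of $x_i$ is $V_i(x_i)=V(x_i,\mathbf 0_{-i})$.

The following assumptions are implied by their Assumptions 1–4, on summing over consumers.

**Assumption 1 (Continuity and monotonicity).** *$V$ and $c$ are continuous, and $c$ is nondecreasing in both arguments.*

**Assumption 2 (Zero input).** *Supplying zero is the same as being absent. In particular, $c(0,\gamma_i)=0$, and the empty coalition has value $V(\mathbf 0)=0$.*

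**Assumption 3 (Super additivity).** *$V(\mathbf x)\ge\sum_{i}V_i(x_i)$ for all $\mathbf x$.*

**Assumption 4 (Decreasing cross marginal returns).** *If $x_i\ge x_i'$ and $\mathbf x_{-i}\ge\mathbf x'_{-i}$, then*

$$V(x_i,\mathbf x_{-i})-V(x_i',\mathbf x_{-i})\le V(x_i,\mathbf x'_{-i})-V(x_i',\mathbf x'_{-i}).$$

Both $V(\mathbf 0)=0$ and the identification of a lone producer's value with $V(x_i,\mathbf 0_{-i})$ are their conventions, used in the proof of their Corollary 4.

## The Procurement Auction

We restate PVCG using accepted quantities in place of acceptance ratios.

### Step 1. Producers report their types

Producer $i$ reports $\hat t_i=(\hat x_i,\hat\gamma_i)$.

### Step 2. The coordinator selects the inputs

The coordinator picks $\mathbf x^*$ maximizing $S(\mathbf x,\hat{\boldsymbol\gamma})$ over $\mathbf 0\le\mathbf x\le\hat{\mathbf x}$, breaking ties arbitrarily. Write $S^*(\hat{\mathbf t})$ for the maximum, and $S^*_{-i}(\hat{\mathbf t}_{-i})$ for the maximum subject to $x_i=0$. Both exist by continuity and compactness.

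### Step 3. Producers deliver

Producer $i$ must supply $x_i^*$, and is punished if it cannot. We need only that it then receives at most the adjustment $h_i$ of Step 4. Any harsher punishment also works.

### Step 4. The coordinator pays

A producer that delivers receives

$$p_i=S^*(\hat{\mathbf t})-S^*_{-i}(\hat{\mathbf t}_{-i})+c(x_i^*,\hat\gamma_i)+h_i(\hat{\mathbf t}_{-i}),\tag{1}$$

where the *adjustment payment* $h_i$ may also depend on $\boldsymbol\theta$.

The auction is *truthful* if reporting $t_i$ is a dominant strategy for each producer. It is *efficient* if truthful reports lead to the maximum social surplus. It is *ex-post individually rational* (IR) if they give $u_i\ge0$ for all $i$, and *ex-post weakly budget balanced* (WBB) if they give $\sum_i p_i\le V(\mathbf x^*)$. The functional equation for $\mathbf h$ in Cong et al. (their Eq. 8) says exactly that IR and WBB hold on the support of the prior.

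## Theoretical Analyses

This section proceeds in three stages:

1. Theorem 1 is the main result. Its proof uses only Lemma 1.
2. Theorem 2 and Corollary 1 give the existence criterion.
3. Proposition 1 treats valuations that are not super additive.

**Theorem 1 (The four properties).** *Under Assumptions 1–4, PVCG with $\mathbf h\equiv\mathbf 0$ pays $p_i=V_i(x_i^*)$ on delivery. At every type profile it is truthful, efficient, IR and WBB. In fact, $\sum_i p_i=V(\mathbf x^*)$.*

The proof rests on one identity.

**Lemma 1 (Additivity).** *Under Assumptions 2–4, $V(\mathbf x)=\sum_i V_i(x_i)$ for all $\mathbf x$.*

*Proof.* Let $\mathbf x^{k}=(x_0,\dots,x_{k-1},0,\dots,0)$. Assumption 4, with $x_i'=0$ and $\mathbf x'_{-i}=\mathbf 0$, gives $V(\mathbf x^{i+1})-V(\mathbf x^{i})\le V_i(x_i)$. Summing over $i$ yields $V(\mathbf x)\le\sum_iV_i(x_i)$. Assumption 3 is the reverse inequality. ∎

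*Proof of Theorem 1.* Put $s_i(x_i,\gamma_i)=V_i(x_i)-c(x_i,\gamma_i)$, so that $s_i(0,\gamma_i)=0$. By Lemma 1, Step 2 maximizes $\sum_i s_i(x_i,\hat\gamma_i)$ over a product set. Hence each $x_i^*$ maximizes $s_i(\cdot,\hat\gamma_i)$ on $[0,\hat x_i]$, and $S^*-S^*_{-i}=s_i(x_i^*,\hat\gamma_i)$. Eq. 1 becomes $p_i=V_i(x_i^*)$, and these payments sum to $V(\mathbf x^*)$.

Whatever the others report, a truthful producer therefore earns

$$\pi_i(t_i)=\max_{0\le x_i\le\bar x_i}s_i(x_i,\gamma_i)\ \ge\ 0,$$

which is IR. Any other report earns either $s_i(x_i^*,\gamma_i)$ for some $x_i^*\le\bar x_i$, or at most $0$ if the producer cannot deliver. Neither exceeds $\pi_i(t_i)$, so the auction is truthful. With truthful reports, Step 2 is efficient by definition. ∎

This completes the proof of the main result. We turn to the existence criterion, which is also meaningful without Assumptions 3–4. Let $T$ be the support of the prior on $(\mathbf t,\boldsymbol\theta)$. For profiles in $T$, define

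$$L_i(\mathbf t_{-i})=\inf\{S^*(t_i',\mathbf t_{-i}) : ((t_i',\mathbf t_{-i}),\boldsymbol\theta)\in T\}.$$

This is finite, because $S^*\ge S(\mathbf 0,\boldsymbol\gamma)=0$.

**Theorem 2 (Existence of adjustment payments).** *Under Assumptions 1–2, some $\mathbf h$ makes PVCG IR and WBB on $T$ if and only if*

$$\sum_{i\in N}\big[S^*(\mathbf t)-L_i(\mathbf t_{-i})\big]\le S^*(\mathbf t)\quad\text{on }T.\tag{2}$$

*Proof.* By Eq. 1, truthful utilities are $u_i=S^*(\mathbf t)-g_i(\mathbf t_{-i})$, where $g_i=S^*_{-i}-h_i$ may be chosen freely. IR on $T$ says $g_i\le L_i$. Subtracting total cost from both sides of WBB turns it into $\sum_i u_i\le S^*(\mathbf t)$. Among the choices satisfying IR, $g_i=L_i$ minimizes every $u_i$ at every profile. So some choice satisfies both conditions exactly when this one satisfies WBB, which is Eq. 2. ∎

Cong et al. state their criterion in terms of the *worst type* $w_i=(\min\bar x_i,\max\gamma_i)$. The extremes are taken coordinatewise over $T$ and are assumed to exist. Their inequality is

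$$\sum_{i\in N}\big[S^*(\mathbf t)-S^*(w_i,\mathbf t_{-i})\big]\le S^*(\mathbf t)\quad\text{on }T.\tag{3}$$

**Corollary 1 (The criterion of Cong et al.).**

*(a) Under Assumptions 1–4, for every $T$, Eq. 3 holds and some $\mathbf h$ gives IR and WBB on $T$.*

*(b) Under Assumptions 1–2 alone, Eq. 3 is sufficient for such an $\mathbf h$ to exist. It is also necessary if $T$ is closed under replacing any one $t_i$ by $w_i$.*

*Proof.* (a) Theorem 1 supplies $\mathbf h$. Since $S^*(\mathbf t)=\sum_i\pi_i(t_i)$, the left side of Eq. 3 equals $S^*(\mathbf t)-\sum_i\pi_i(w_i)$, and each $\pi_i(w_i)\ge0$.

(b) Replacing a type by $w_i$ can only shrink the feasible set and lower the objective. Thus $S^*(w_i,\mathbf t_{-i})\le L_i(\mathbf t_{-i})$, with equality under the stated condition on $T$. Apply Theorem 2. ∎

The condition in (b) is implicit in the original proof of necessity, which evaluates IR at $(w_i,\mathbf t_{-i})$. It cannot simply be omitted. Take $n=2$, $V=x_0+x_1+x_0x_1$, $c=\gamma_ix_i$ and $\gamma_0=\gamma_1=1$, so that $S=x_0x_1$. Let the capacities be either $(0,0)$ or $(1,1)$. At $(1,1)$, Eq. 3 reads $2\le1$. Yet each producer's type determines the other's, so $L_i=S^*$ on $T$ and Eq. 2 holds.

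Lastly, we drop super additivity. The next proposition is not used above. Its proof is the Groves argument, followed by the budget argument of Deng et al. (2024) adapted to divisible inputs.

**Proposition 1 (Without super additivity).** *Under Assumptions 1–2, PVCG is truthful and efficient for every $\mathbf h$, and IR for $\mathbf h\equiv\mathbf 0$. If Assumption 4 also holds, then $\mathbf h\equiv\mathbf 0$ is WBB.*

*Proof.* A producer cannot influence its own $h_i$, so we may take $\mathbf h\equiv\mathbf 0$. If producer $i$ can deliver, then $\mathbf x^*$ is feasible for $(t_i,\hat{\mathbf t}_{-i})$, and

$$u_i=S(\mathbf x^*,(\gamma_i,\hat{\boldsymbol\gamma}_{-i}))-S^*_{-i}(\hat{\mathbf t}_{-i})\le S^*(t_i,\hat{\mathbf t}_{-i})-S^*_{-i}(\hat{\mathbf t}_{-i}).$$

The right side is nonnegative and is attained by the truthful report, while failing to deliver earns at most $0$. This gives truthfulness and IR. Efficiency again follows from Step 2.

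For WBB, write $\mathbf x=\mathbf x^*$ and define $\mathbf x^k$ as in Lemma 1. Substituting $S^*_{-i}\ge S((0,\mathbf x_{-i}),\hat{\boldsymbol\gamma})$ into Eq. 1 and then applying Assumption 4 gives

$$p_i\le V(\mathbf x)-V(0,\mathbf x_{-i})\le V(\mathbf x^{i+1})-V(\mathbf x^{i}).$$

The right sides sum to $V(\mathbf x)$. ∎

## The Optimal Adjustment Payments

Cong et al. train a neural network to find $\mathbf h$, using the expected violation of IR and WBB as the loss. By Theorem 1, $\mathbf h\equiv\mathbf 0$ already has zero loss under their assumptions.

Their illustrative valuation is

$$v(\mathbf x,\theta_j)=\theta_j\sqrt{n\sum_{k}z(x_k)^2},$$

where we take $\theta_j\ge0$ and $z$ continuous and nondecreasing with $z(0)=0$. This is not additive, so by Lemma 1 it cannot satisfy all the assumptions. To see this directly, let $n=2$ and $\theta_j=z(x_0)=z(x_1)=1$. The joint value is $2$, while the stand-alone values sum to $2\sqrt2$, so Assumption 3 fails. If the factor $n$ instead counts the producers present, then adding a producer with zero input changes the value, and Assumption 2 fails.

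With $n$ fixed, however, this valuation satisfies Assumption 4, because the square root is concave. Proposition 1 therefore applies. In particular, $\mathbf h\equiv\mathbf 0$ has zero loss in their experiment, where $z(x)=\sqrt x$ and costs are linear.

## Conclusions and Future Work

When zero input has zero value and zero cost, super additivity and decreasing cross marginal returns reduce PVCG with zero adjustments to paying each producer the stand-alone value of its input. This explains its four supply-side properties and shows that its budget balances exactly.

It also shows that these assumptions exclude the strict synergies that motivate cooperative production. Any valuation with such synergies must violate Assumption 4. Theorem 2 still applies to these valuations, and identifying natural classes of them and of priors that satisfy Eq. 2 is a direction for further work.

## References

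Bikhchandani, S., and Mishra, D. 2026. Strategy-proof and efficient job matching with participation constraints. arXiv:2605.01715.

Clarke, E. H. 1971. Multipart pricing of public goods. *Public Choice* 11:17–33.

Cong, M.; Weng, X.; Yu, H.; Qu, J.; and Yiu, S. M. 2020a. Optimal procurement auction for cooperative production of virtual products: Vickrey-Clarke-Groves meet Crémer-McLean. arXiv:2007.14780.

Cong, M.; Yu, H.; Weng, X.; Qu, J.; Liu, Y.; and Yiu, S. M. 2020b. A VCG-based fair incentive mechanism for federated learning. arXiv:2008.06680.

Crémer, J., and McLean, R. P. 1985. Optimal selling strategies under uncertainty for a discriminating monopolist when demands are interdependent. *Econometrica* 53:345–361.

Deng, Y.; Karbasi, A.; Mirrokni, V.; Paes Leme, R.; Velegkas, G.; and Zuo, S. 2024. Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513.

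Groves, T. 1973. Incentives in teams. *Econometrica* 41:617–631.

Kinoshita, H.; Osogami, T.; and Miyaguchi, K. 2024. Socially efficient mechanism on the minimum budget. arXiv:2407.18515.

Krishna, V., and Perry, M. 1998. Efficient mechanism design. Working paper.

Lehmann, B.; Lehmann, D.; and Nisan, N. 2006. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* 55:270–296.

Loeb, M., and Magat, W. A. 1979. A decentralized method for utility regulation. *Journal of Law and Economics* 22:399–404.

Makowski, L., and Mezzetti, C. 1994. Bayesian and weakly robust first best mechanisms: Characterizations. *Journal of Economic Theory* 64:500–519.

Vickrey, W. 1961. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance* 16:8–37.
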